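# A FINITE ASCENT PROOF OF THE GENERALIZED MAXIMUM PRINCIPLE IN OPTIMAL CONTROL PROBLEMS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

A short proof is given of Volin's generalized maximum principle (g.m.p.) for generalized solutions (g.s.) of control problems with terminal and state constraints. The control set is bounded, and the data are smooth in the state and measurable in time. The required controls are reached by finitely many improvements of a penalized functional, and the g.m.p. follows by counting the improvements. No variational principle, diagonal procedure or previously known maximum principle is used. The multiplier of the state constraint is bounded and measurable, and it is continuous when the constraint is. Volin's theorem on mathematical programming is also obtained, under a condition on the optimal value which his proof uses and which cannot be dropped.

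## 1. Mathematical Programming Problem

We begin with the problem

$$I(u)\to\sup,\qquad u\in U,\qquad F(u)\in K. \tag{1.1}$$

Here $U$ lies in a Banach space, $K$ is a closed convex cone in another Banach space, and $I\le C$ on $U$. Put $R(u)=\operatorname{dist}^2(F(u),K)$.

Following /1/, fix a class $\mathcal H$ of sequences in $U$. Let $\bar I$ be the supremum of $\liminf I(u^k)$ over the sequences of $\mathcal H$ with $R(u^k)\to0$; we suppose it finite. Such a sequence is a g.s. if $I(u^k)\to\bar I$. Throughout this section we assume that

$$w^k\in U,\quad R(w^k)\to0\quad\Longrightarrow\quad\limsup I(w^k)\le\bar I. \tag{1.2}$$

This holds whenever every sequence in $U$ has a subsequence in $\mathcal H$, as will be the case in section 2. The argument of /1/ uses (1.2) without stating it (see example 1).

The penalty approach to g.s. is due to Volin, Ostrovskii and Finkelstein /1–4/. In /1/ the parameters are chosen by a diagonal procedure. Here they are fixed at the outset. Given a g.s. $\{u^k\}$, put

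$$\alpha_k=\big(R(u^k)+1/k\big)^{-1/2},\qquad J_k=I-\alpha_kR,\qquad c_k=J_k(u^k)-1/k. \tag{1.3}$$

Then $\alpha_k\to\infty$ and $\alpha_kR(u^k)\le\sqrt{R(u^k)}\to0$, so $c_k\to\bar I$.

<u>Lemma 1</u>. There are positive numbers $\beta_k\to0$ such that every $w\in U$ with $J_k(w)\ge c_k$ satisfies

$$\big(J_k(w)-c_k\big)+\alpha_kR(w)\le\beta_k^2. \tag{1.4}$$

<u>Proof</u>. The left side equals $I(w)-c_k$. Define $\beta_k^2$ as its supremum over these $w$, so that $1/k\le\beta_k^2\le C-c_k$. Choose such a $w^k$ with $I(w^k)-c_k\ge\beta_k^2/2$. Since $\alpha_kR(w^k)\le C-c_k$, we have $R(w^k)\to0$. Now (1.2) and $c_k\to\bar I$ give $\beta_k\to0$. ∎

Only this lemma is needed in section 2. It also gives theorem 1 of /1/ at once.

<u>Theorem 1</u>. Let (1.2) hold and let $\{u^k\}$ be a g.s. of (1.1). Suppose that for all $k$ and all $\alpha,\beta>0$ the functional

$$I_{k\alpha\beta}(u)=I(u)-\alpha R(u)-\beta\|u-u^k\|^2$$

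has a maximizing sequence in $U$ along which a functional $P_{k\beta}(\cdot,\alpha)$ tends to zero. Suppose also that $|P_{k\beta}(u,\alpha)-P(u,\alpha)|\le A\beta$ for some functional $P$ and constant $A$. Then there are $\tilde u^k\in U$ and $\alpha_k\to\infty$ with

$$P(\tilde u^k,\alpha_k)\to0,\qquad\|\tilde u^k-u^k\|\to0,\qquad\alpha_kR(\tilde u^k)\to0. \tag{1.5}$$

<u>Proof</u>. Take $\alpha_k$ from (1.3) and $\beta_k$ from lemma 1. As $I_{k\alpha_k\beta_k}(u^k)>c_k$, a late enough term $\tilde u^k$ of the maximizing sequence has $I_{k\alpha_k\beta_k}(\tilde u^k)\ge c_k$ and $|P_{k\beta_k}(\tilde u^k,\alpha_k)|\le1/k$. Then $|P(\tilde u^k,\alpha_k)|\le1/k+A\beta_k$, and (1.4) gives

$$\beta_k\|\tilde u^k-u^k\|^2+\alpha_kR(\tilde u^k)\le\beta_k^2.\qquad∎$$

## 2. Optimal Control Problem

On $T=[t_0,t_1]$, of length $\ell$, we study the problem

$$I(u)=\varphi_0(x(t_1))\to\sup,\qquad\dot x=f(x,u,t),\quad x(t_0)=x^0, \tag{2.1}$$

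$$u\in U,\qquad\varphi(x(t_1))=0,\qquad g(x(t),t)\le0, \tag{2.2}$$

where $x\in\mathbb R^n$, $\varphi\in\mathbb R^q$, $g\in\mathbb R^s$. A prime denotes transposition, and $g^+$ is the componentwise positive part of $g$. The assumptions are as follows.

(a) $V\subset\mathbb R^m$ is bounded, and $M$ is the set of all measurable $u:T\to V$. The admissible set $U\subset M$ is dense in measure, or equivalently in the $L_1$ norm $\|\cdot\|_1$.

(b) $f$ and $f_x$ are continuous in $(x,u)\in\mathbb R^n\times V$, and $f_x$, $f_{xx}$ are bounded. The functions $\varphi_0,\varphi,g$ are continuously differentiable in $x$.

(c) $f$ and $g$ are measurable in $t$. The functions $f,g,g_x$ are bounded when $x$ ranges over a bounded set.

These are the assumptions of /1/, with the regularity of the derivatives of $\varphi_0,\varphi,g$, which is implicit there, written out. As in /1/, $\mathcal H$ consists of the sequences in $M$ whose trajectories converge uniformly, and

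$$R(u)=|\varphi(x(t_1))|^2+\int_T|g^+(x(t),t)|^2dt.$$

By Gronwall's inequality the trajectories $x_u$, $u\in M$, lie in one closed ball $B$ and have a common Lipschitz constant. The same inequality gives

$$\max_T|x_w-x_u|\le C_1\int_T|f(x_u,w,t)-f(x_u,u,t)|\,dt. \tag{2.3}$$

Hence $I$ and $R$ are bounded on $M$ and, by dominated convergence, continuous in $\|\cdot\|_1$. The Arzelà–Ascoli theorem gives (1.2). So lemma 1 applies, with $M$ as the underlying set.

A control $u$ with trajectory $x$, a vector $\lambda\in\mathbb R^q$ and a bounded measurable $\mu:T\to\mathbb R^s$ determine $\psi$ by

$$\dot\psi'=-\psi'f_x(x,u,t)+\mu'g_x(x,t),\qquad\psi'(t_1)=(\varphi_{0x}+\lambda'\varphi_x)(x(t_1)). \tag{2.4}$$

Write $H(v,t)=\psi'(t)f(x(t),v,t)$ and $\bar H(t)=\sup_{v\in V}H(v,t)$. The supremum may be taken over a fixed dense sequence $v_1,v_2,\dots$ in $V$, so $\bar H$ is measurable. The residual of the maximum condition is

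$$G(u,\lambda,\mu)=\int_T\big(\bar H(t)-H(u(t),t)\big)dt\ge0.$$

For $\alpha>0$, let $G_\alpha(u)$ denote this residual for the multipliers

$$\lambda=-2\alpha\varphi(x(t_1)),\qquad\mu(t)=2\alpha g^+(x(t),t). \tag{2.5}$$

<u>Lemma 2</u>. Let $\alpha,\beta>0$ and $J=I-\alpha R$. There is an $h>0$ such that every $u\in M$ with $G_\alpha(u)>2\ell\beta$ can be changed on one interval of length $h$ into a control $w\in M$ with $J(w)>J(u)+\beta h$.

<u>Proof</u>. Put $\Phi=\varphi_0-\alpha|\varphi|^2$ and $L=-\alpha|g^+|^2$. Both are continuously differentiable in $x$, and by (2.4), (2.5),

$$J(u)=\Phi(x(t_1))+\int_TL(x,t)\,dt,\qquad\dot\psi'=-\psi'f_x-L_x,\qquad\psi'(t_1)=\Phi_x.$$

In particular $\psi$ is bounded independently of $u$. All the estimates $O(\cdot)$, $o(\cdot)$ below are uniform in $u$.

Divide $T$ into $N$ intervals of length $h=\ell/N$. One of them, say $E$, contributes at least $G_\alpha(u)/N>2\beta h$ to the residual. For $t\in E$ let $w(t)$ be the first $v_i$ with $H(v_i,t)>\bar H(t)-h$, and put $w=u$ off $E$. Then $w\in M$ and

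$$\int_E\big(H(w,t)-H(u,t)\big)dt>2\beta h-h^2. \tag{2.6}$$

By (2.3) the difference $y=x_w-x$ is $O(h)$. It satisfies $y(t_0)=0$ and

$$\dot y=f_x(x,u,t)y+f(x,w,t)-f(x,u,t)+\rho,$$

where $\rho=f(x+y,w,t)-f(x,w,t)-f_x(x,u,t)y$. On $E$ we have $\rho=O(h)$, since $f_x$ is bounded. Off $E$ we have $\rho=O(h^2)$, since $w=u$ and $f_{xx}$ is bounded. Thus $\int_T|\rho|\,dt=O(h^2)$, and integrating the derivative of $\psi'y$ gives

$$\Phi_x\,y(t_1)+\int_TL_x\,y\,dt=\int_E\big(H(w,t)-H(u,t)\big)dt+O(h^2). \tag{2.7}$$

Let $\omega(r)$ and $\omega(r,t)$ be the moduli of continuity of $\Phi_x$ and $L_x(\cdot,t)$ on $B$. By the mean value theorem, the left side of (2.7) differs from $J(w)-J(u)$ by at most

$$r\Big(\omega(r)+\int_T\omega(r,t)\,dt\Big),\qquad r=\max_T|y|=O(h).$$

This is $o(h)$ by dominated convergence. Therefore $J(w)-J(u)>2\beta h-o(h)$, and any sufficiently large $N$ will do. ∎

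<u>Theorem 2</u> (g.m.p.). Let (a)–(c) hold and let $\{u^k\}$ be a g.s. of (2.1), (2.2). Then there are controls $\tilde u^k\in U$ with trajectories $\tilde x^k$, vectors $\lambda^k\in\mathbb R^q$ and bounded measurable functions $\mu^k:T\to\mathbb R^s$ such that

$$G(\tilde u^k,\lambda^k,\mu^k)\to0,\qquad\|\tilde u^k-u^k\|_1\to0, \tag{2.8}$$

$$\big|(\lambda^k)'\varphi(\tilde x^k(t_1))\big|+\int_T(\mu^k)'g(\tilde x^k(t),t)\,dt\to0, \tag{2.9}$$

$$\mu_i^k(t)\ge0,\qquad\mu_i^k(t)=0\ \text{ if }\ g_i(\tilde x^k(t),t)<0. \tag{2.10}$$

If $g$ is continuous in $(x,t)$, the $\mu^k$ are continuous.

<u>Proof</u>. Fix $k$ and a number $D>\operatorname{diam}V$. Take $\alpha_k,J_k,c_k,\beta_k$ from (1.3) and lemma 1, and take $h$ from lemma 2 for $\alpha=\alpha_k$, $\beta=\beta_k$.

Since $U$ is dense and $J_k$ is continuous, there is a $w_0\in U$ with $\|w_0-u^k\|_1<1/k$ and $J_k(w_0)>c_k$. As long as $G_{\alpha_k}(w_j)>2\ell\beta_k$, choose $w_{j+1}\in U$ with

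$$\|w_{j+1}-w_j\|_1<Dh,\qquad J_k(w_{j+1})>J_k(w_j)+\beta_kh.$$

This is possible: these inequalities define an open subset of $M$, which is nonempty by lemma 2 and so meets $U$.

After $j$ steps, (1.4) gives $j\beta_kh\le J_k(w_j)-c_k\le\beta_k^2$, that is, $jh\le\beta_k$. So the process stops, and its last control $\tilde u^k\in U$ satisfies

$$G_{\alpha_k}(\tilde u^k)\le2\ell\beta_k,\qquad\|\tilde u^k-u^k\|_1\le1/k+D\beta_k.$$

Define $\lambda^k,\mu^k$ by (2.5) with $\alpha=\alpha_k$, $x=\tilde x^k$. Then (2.8), (2.10) and the assertion on continuity hold. The left side of (2.9) equals $2\alpha_kR(\tilde u^k)$, which is at most $2\beta_k^2$ by (1.4). ∎

This is theorem 2 of /1/, with one necessary correction: continuity of $\mu^k$ is asserted there even for $g$ merely measurable in $t$ (see example 2). The proof in /1/ quotes from /3/ a g.m.p. for each problem $I_{k\alpha\beta}\to\sup$, and then passes to a diagonal sequence.

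The shortest other route known to us applies Ekeland's principle /5/ to $J_k$. For this technique with state constraints see /6/, and for maximum principles for suboptimal controls and minimizing sequences see /7,8/. That route needs a complete metric on the controls, the variational principle itself, and differentiation along needle variations at Lebesgue points. Since $U$ is only dense, it also needs continuity of the residual with respect to the control in order to return to $U$. The count $jh\le\beta_k$ makes all of these unnecessary, because $h$ stays fixed during the ascent and every step is taken inside $U$.

Several ingredients are borrowed. The penalty and the multipliers (2.5) come from /1/. Formula (2.7) is the classical increment formula of Rozonoer /9/. Improving a control on a short set that carries its share of the residual is the basic step of the algorithms of Mayne and Polak /10/ and Lyubushin /11/. The square-root balance between gain and distance is familiar from /5/. The contribution here is to combine that step with the single estimate (1.4), which bounds the number of steps, the distance travelled and the complementarity term together.

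## 3. Remarks on the Assumptions

The two qualifications added to the statements of /1/ cannot be removed.

<u>Example 1</u>. Theorem 1 fails without (1.2). Let $U=\{0,e_1,e_2,\dots\}$, where the $e_j$ are orthonormal, and let $\mathcal H$ consist of the eventually constant sequences. Take $K=\{0\}\subset\mathbb R$ and

$$I(0)=F(0)=0,\qquad I(e_j)=1+1/j,\qquad F(e_j)=1/j.$$

Then $u^k\equiv0$ is a g.s. Each $I_{k\alpha\beta}$ attains its maximum, and for $\beta<1$ it does not attain it at $0$. Put $P_{k\beta}(0,\alpha)=(1-\beta)^+$, $P_{k\beta}(e_j,\alpha)=0$ and $P=P_{k0}$. All the other hypotheses of theorem 1 hold, with $A=1$. But $\tilde u^k\to0$ forces $P(\tilde u^k,\alpha_k)=1$ for large $k$.

<u>Example 2</u>. If $g$ is only measurable in $t$, continuous multipliers $\mu^k$ may not exist. Let $S\subset[0,1]$ be a measurable set such that both $S$ and its complement meet every subinterval in positive measure. Take $U=M$ and

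$$x(1)\to\sup,\qquad\dot x=u,\quad x(0)=0,\quad|u|\le1,\qquad g(x,t)=\begin{cases}x,&t\in S,\\-1,&t\notin S.\end{cases}$$

If $R\to0$ along a sequence of $\mathcal H$, its limit trajectory is nonpositive almost everywhere on $S$, hence everywhere. So $u^k\equiv0$ is a g.s. A continuous $\mu^k$ satisfying (2.10), even almost everywhere, vanishes identically. Then $\psi\equiv1$ and $G=\int_0^1(1-\tilde u^k)\,dt$, so the two limits in (2.8) are incompatible.
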